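\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Time Horizon for the Differential Equation Model of
Nesterov's Accelerated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Boyd and Cand\`es proved that Nesterov's accelerated gradient method
converges to a second-order ordinary differential equation (ODE) on each fixed
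time interval as the step size $s$ tends to zero. We determine how accurate
this approximation is and how long it lasts. Over convex objectives with
$L$-Lipschitz gradients, the worst relative error at time $t$ is
$\min\{1,\sqrt{sL}\,\e^{t\sqrt{L/8}}\}$, up to constant factors and an
arbitrarily small loss in the exponent. Hence the ODE models the method until
time $\sqrt{2/L}\,\log(1/(sL))$, and the constant $\sqrt2$ cannot be
increased. No deterministic integrator of the ODE has a better exponent. On the
whole time axis, the worst discrepancy in objective values has exact order
$1/\log^2(1/(sL))$. For a fixed objective, the iterates converge to the ODE
uniformly in time under mild conditions, and for every objective with a
minimizer if the damping constant exceeds $3$.
\end{abstract}

\section{Introduction}

Many estimation problems take the form
\[
\text{minimize}\quad f(x),
\]
where $f$ is a convex function on $\R^n$ with an $L$-Lipschitz gradient. The
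accelerated method of \citet{nesterov} solves such problems at the best rate
available to first-order methods. We study it in the form
\begin{equation}\label{eq:scheme}
x_k=y_{k-1}-s\nabla f(y_{k-1}),\qquad
y_k=x_k+\frac{k-1}{k+r-1}(x_k-x_{k-1}),
\end{equation}
with $y_0=x_0$, a step size $0<s\le 1/L$ and a parameter $r\ge3$. The classical
choice is $r=3$. \citet{sbc} associated with this scheme the ODE
\begin{equation}\label{eq:ode}
\ddot X+\frac rt\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0.
\end{equation}
The model is justified by their Theorem~2: for $r=3$, each $f$ and each fixed
$T>0$,
\begin{equation}\label{eq:sbc}
\lim_{s\to0}\ \max_{0\le k\le T/\sqrt s}\|x_k-X(k\sqrt s)\|=0.
\end{equation}
This statement has no rate and does not let $T$ grow, although the ODE is used
mostly to study large times.

Later work has supplied rates at fixed times. Under additional smoothness,
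\citet{wangwu} and \citet{fenggao} bound the error by $O(\sqrt s\log(1/s))$.
The high-resolution equations of \citet{shi} are also compared with the scheme
on fixed intervals. For long times, \citet{orvieto} prove shadowing results for
gradient descent and the heavy ball method under hyperbolicity assumptions. The
scheme and the ODE are each known to converge to a minimizer, both for $r>3$
\citep{chambolle,acpr} and for $r=3$ \citep{jangryu,bot}, but these theorems do
not compare the two trajectories. In the opposite direction, \citet{attia} show
that the scheme can magnify a change of $x_0$ by a factor $\e^{csLk}$. That
lower bound disappears in the limit \eqref{eq:sbc}, where $sk\to0$.

In this work we replace \eqref{eq:sbc} by matching upper and lower bounds. For
given $L$ and $r$, let
\[
W(k,s)=\sup\frac{\|x_k-X(k\sqrt s)\|}{\|x_0-x^\star\|},
\]
where the supremum is over all dimensions, all convex $f$ with $L$-Lipschitz
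gradient and a minimizer $x^\star$, and all $x_0\ne x^\star$.

\begin{theorem}\label{thm:main}
Let $r\ge3$ and $0<\eps<1$. There are positive constants $C=C(r)$,
$c=c(r,\eps)$ and $T_0=T_0(r,\eps)$ such that, for $0<s\le1/L$ and
$t=k\sqrt s$,
\[
c\min\Big\{1,\ \sqrt{sL}\,\e^{(1-\eps)t\sqrt{L/8}}\Big\}
\ \le\ W(k,s)\ \le\
C\min\Big\{1,\ \sqrt{sL}\,\e^{t\sqrt{L/8}}\Big\}.
\]
The upper bound holds for all $k$. The lower bound holds whenever
$t\sqrt L\ge T_0$, and is realized by strongly convex functions on $\R^3$.
\end{theorem}

At a fixed time, this removes the logarithm and the additional smoothness from
the earlier bounds, and it shows that the order $\sqrt s$ is optimal. To our
knowledge, the dependence on $t$ had not been determined. We highlight two
aspects of that dependence.

\subsection{From Tracking to Separation}
Define
\[
T_s=\sqrt{\frac2L}\,\log\frac1{sL},\qquad\text{so that}\qquad
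\sqrt{sL}\,\e^{t\sqrt{L/8}}=(sL)^{(1-t/T_s)/2}.
\]
The following corollary describes exactly the horizons for which
\eqref{eq:sbc} holds uniformly in $f$.

\begin{corollary}\label{cor:horizon}
For any positive function $T(s)$,
\[
\lim_{s\to0}\ \max_{k\le T(s)/\sqrt s}W(k,s)=0
\qquad\text{if and only if}\qquad
\limsup_{s\to0}\frac{T(s)}{T_s}\le1 .
\]
\end{corollary}

The threshold does not depend on $r$. The objectives that cause separation
depend on $s$, and Section~\ref{sec:beyond} shows that for a fixed objective
one can often take $T=\infty$ in \eqref{eq:sbc}.

\subsection{The Constant $1/\sqrt8$}
Here is an informal explanation of the exponent. If friction is neglected, the
difference $e$ of two nearby solutions obeys $\ddot e+H(t)e=0$ with
$0\preceq H\preceq LI$. Therefore
\[
\frac{\dd}{\dd t}\Big(\|\dot e\|^2+\frac L2\|e\|^2\Big)
=\ip{\dot e}{(LI-2H)e}\le\sqrt{\frac L2}\Big(\|\dot e\|^2+\frac L2\|e\|^2\Big),
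\]
so $e$ grows at rate at most $\sqrt{L/8}$. This rate is attained when $H$ has
eigenvalues $0$ and $L$ and its eigenvectors rotate with angular velocity
$\sqrt{3L/8}$. Our worst-case objective is thus a narrow valley that twists
around the trajectory. Most of the work lies in making such a valley globally
convex while allowing the separation to reach order one.

\subsection{Outline and Notation}
Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} proves
the lower bound and Corollary~\ref{cor:horizon}. Section~\ref{sec:beyond}
treats the infinite horizon. Two computations are deferred to the appendices.

As in \citet{sbc}, $\F_L$ is the class of convex functions with $L$-Lipschitz
gradient, and $\SC_{\mu,L}$ consists of its $\mu$-strongly convex members. For
$f\in\F_L$, the ODE \eqref{eq:ode} has a unique solution in
$C^2(0,\infty)\cap C^1[0,\infty)$ \citep[Theorem~1 and Section~4]{sbc}. If
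$x^\star$ is a minimizer, we write $f^\star=f(x^\star)$ and
$R=\|x_0-x^\star\|$. The letters $c$ and $C$ denote positive constants that may
change from line to line. They depend only on $r$ unless we say otherwise.

\section{An Explicit Error Bound}\label{sec:upper}

The next theorem does not require a minimizer, so it contains \eqref{eq:sbc}
in full.

\begin{theorem}\label{thm:upper}
For any $f\in\F_L$, $0<s\le1/L$ and $k\ge0$,
\[
\|x_k-X(k\sqrt s)\|\le C\sqrt{\frac sL}\,\|\nabla f(x_0)\|\,
\exp\Big(k\sqrt{\frac{sL}{8-4sL}}\Big).
\]
\end{theorem}

\subsection{Known Properties}\label{sec:known}
We first record some facts used throughout the paper.

\head{Scaling.} Replacing $(f,s,t)$ by $(f/L,\,sL,\,t\sqrt L)$ changes neither
the iterates nor the corresponding points of the ODE solution. We may therefore
assume $L=1$ when convenient.

\head{Energy functionals.} Suppose $f$ has a minimizer $x^\star$. Put
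$\hat X=X+\frac t{r-1}\dot X$ and, for $k\ge1$,
$\hat x_k=x_k+\frac{k-1}{r-1}(x_k-x_{k-1})$. The quantities
\begin{align*}
\E(t)&=\frac{2t^2}{(r-1)^2}(f(X(t))-f^\star)+\|\hat X(t)-x^\star\|^2,\\
\E_k&=\frac{2s(k+r-2)^2}{(r-1)^2}(f(x_k)-f^\star)+\|\hat x_k-x^\star\|^2
\qquad(k\ge1)
\end{align*}
are nonincreasing and at most $R^2$. This is shown in the proofs of Theorems~5
and~6 of \citet{sbc}, and these parts of the proofs apply unchanged when $r=3$.
Hence, for $t=k\sqrt s>0$,
\begin{equation}\label{eq:rates}
\max\{f(X(t)),f(x_k)\}-f^\star\le\frac{(r-1)^2R^2}{2t^2}.
\end{equation}

\head{Confinement.} The identities
\[
\frac{\dd}{\dd t}(t^{r-1}X)=(r-1)t^{r-2}\hat X,\qquad
x_k=\frac{k-1}{k+r-2}\,x_{k-1}+\frac{r-1}{k+r-2}\,\hat x_k
\]
express later positions as averages \citep[compare][Lemma~3.3]{jangryu}. Thus,
if $\|X(t_0)-x^\star\|\le\alpha$ and $\E(t_0)\le\alpha^2$, then
$\|X(t)-x^\star\|\le\alpha$ for all $t\ge t_0$. The same statement holds for
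the scheme. In particular, both trajectories stay within distance $R$ of
$x^\star$, and
\begin{equation}\label{eq:speed}
\|\dot X(t)\|\le\frac{2(r-1)R}{t},\qquad \|x_k-x_{k-1}\|\le\frac{2(r-1)R}{k}.
\end{equation}

\subsection{Proof of the Error Bound}\label{sec:proofupper}
Let $L=1$, $h=\sqrt s\le1$ and $g_0=\|\nabla f(x_0)\|$. For $k\ge1$ set
\[
v_k=\frac{x_k-x_{k-1}}h,\qquad \tau_k=(k+r-1)h,\qquad
\beta_k=\frac{k-1}{k+r-1}=1-\frac{rh}{\tau_k}.
\]
The scheme reads $(x_{k+1},v_{k+1})=\Phi_k(x_k,v_k)$, where
\[
\Phi_k(x,v)=(x+hv^+,\,v^+),\qquad v^+=\beta_kv-h\nabla f(x+h\beta_kv).
\]
We compare $(x_k,v_k)$ with $\Xi(\tau_k)$, where $\Xi=(X,\dot X)$. On this
shifted grid the discrete friction equals the continuous one, so the
singularity at $t=0$ causes no loss. The first lemma, proved in Appendix~A,
makes this precise.

\begin{lemma}\label{lem:cons}
The function $\ddot X$ is locally Lipschitz on $(0,\infty)$, and for almost
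every $t$,
\begin{equation}\label{eq:third}
\|\dddot X(t)\|\le\|\dot X(t)\|+r\int_0^1y^{r+1}\|\dot X(yt)\|\,\dd y .
\end{equation}
Let $D_k$ be the essential supremum of $\|\dot X\|+\|\ddot X\|+\|\dddot X\|$ on
$[\tau_k,\tau_{k+1}]$. Then
\[
\|\Phi_k(\Xi(\tau_k))-\Xi(\tau_{k+1})\|\le Ch^2D_k.
\]
Moreover, $\|\dot X(t)\|\le2g_0t$ and $D_k\le Cg_0(1+\tau_k^2)$.
\end{lemma}

The second lemma gives the exponent. Put $\gamma=1-h^2/2\in[1/2,1)$,
$\lambda=1/\sqrt{8\gamma}$ and
\[
\|(e,d)\|_h^2=\tfrac12\|e\|^2+\gamma\|d\|^2.
\]

\begin{lemma}\label{lem:stab}
Each $\Phi_k$ is $\e^{\lambda h}$-Lipschitz in the norm $\|\cdot\|_h$.
\end{lemma}

\begin{proof}
Let $(e,d)$ be the difference of two arguments. Put $b=\beta_kd$ and
$\bar e=e+hb$, and let $g$ be the difference of the two gradients evaluated by
$\Phi_k$. The images differ by $(e^+,d^+)=(\bar e-h^2g,\ b-hg)$. Cocoercivity
\citep[Theorem~2.1.5]{nesterovbook} gives $\|g\|^2\le\ip g{\bar e}$. Since
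$h^4/2+\gamma h^2=h^2$, it follows that
\begin{align*}
\|(e^+,d^+)\|_h^2&\le\tfrac12\|\bar e\|^2+\gamma\|b\|^2-2\gamma h\ip bg\\
&=\|(e,b)\|_h^2+h\ip b{\bar e-2\gamma g}-\tfrac{h^2}2\|b\|^2 .
\end{align*}
Cocoercivity and $\gamma\le1$ also give
$\|\bar e-2\gamma g\|\le\|\bar e\|\le\|e\|+h\|b\|$. With $a_1=\|e\|/\sqrt2$ and
$a_2=\sqrt\gamma\,\|b\|$, we obtain
\[
\|(e^+,d^+)\|_h^2\le\|(e,b)\|_h^2+h\|b\|\|e\|+\tfrac{h^2}2\|b\|^2
=(a_1+2\lambda ha_2)^2+a_2^2 .
\]
The shear $(a_1,a_2)\mapsto(a_1+2\lambda ha_2,a_2)$ has operator norm
$\lambda h+\sqrt{1+\lambda^2h^2}\le\e^{\lambda h}$. Finally,
$a_1^2+a_2^2\le\|(e,d)\|_h^2$ because $0\le\beta_k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $k=0$ is trivial. Let $\Delta_k=\|(x_k,v_k)-\Xi(\tau_k)\|_h$. From
$v_1=-h\nabla f(x_0)$ and $\|\dot X(t)\|\le2g_0t$ we get $\Delta_1\le Cg_0h$.
The two lemmas give
$\Delta_{k+1}\le\e^{\lambda h}\Delta_k+Cg_0h^2(1+\tau_k^2)$. Since
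$\lambda\ge1/\sqrt8$ and $h\le1$,
\begin{equation}\label{eq:phase}
\Delta_k\le Cg_0h\,\e^{\lambda kh}
\Big(1+h\sum_{j\ge1}\e^{-\lambda jh}(1+\tau_j^2)\Big)\le Cg_0h\,\e^{\lambda kh}.
\end{equation}
The shift of the grid contributes
$\|X(\tau_k)-X(kh)\|\le2(r-1)g_0h\tau_k\le Cg_0h\,\e^{\lambda kh}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Confinement gives $W(k,s)\le2$. If $h\e^{t/\sqrt8}\le1$, then
$(\lambda-1/\sqrt8)t\le Ch^2\log(1/h)\le C$. In that case the claim follows
from Theorem~\ref{thm:upper} and $g_0\le R$.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

Write points of $\R^3$ as $(z,u)\in\R\times\R^2$. Let $\mathcal A=\{u=0\}$ be
the first axis, and take $x_0=(-1,0)$. Let $\zeta$ solve
\[
\ddot\zeta+\frac rt\dot\zeta+\zeta=0,\qquad\zeta(0)=-1,\quad\dot\zeta(0)=0 .
\]
This function is a multiple of $t^{-(r-1)/2}J_{(r-1)/2}(t)$
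\citep[Section~4.2]{sbc}, so it has a first zero $t_*>0$. Since
$t^r\dot\zeta(t)=-\int_0^ty^r\zeta(y)\,\dd y$, we have $\dot\zeta>0$ on
$(0,t_*]$.

\begin{theorem}\label{thm:lower}
For $0<\eps<1$ there are $c,T_0>0$, depending only on $r$ and $\eps$, with the
following property. Let $T\sqrt L\ge T_0$ and $\mu=t_*^2/(2T^2)$. There is
$f_0\in\SC_{\mu,L}(\R^3)$ such that:
\begin{enumerate}
\item[(a)] $\nabla f_0(x)=2\mu x$ for all $x\in\mathcal A$;
\item[(b)] for any $N\ge1$ points of $\R^3$, some $f\in\SC_{\mu,L}(\R^3)$
coincides with $f_0$ near these points and near the origin, while the solution
of \eqref{eq:ode} for $f$ satisfies
\begin{equation}\label{eq:lower}
\dist(X(T),\mathcal A)\ge c\min\Big\{1,\ N^{-1}\e^{(1-\eps)T\sqrt{L/8}}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

Both functions are minimized at the origin, so $R=1$. By (a), the solution for
$f_0$ moves along the axis and reaches the origin at time $T$.

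The theorem applies to every deterministic method that approximates $X(T)$ from
$N$ evaluations of the objective and its gradient. Take the points at which the
method evaluates $f_0$. It returns the same answer for $f$ and $f_0$, so on one
of them its error is at least half the right-hand side of \eqref{eq:lower}. On
the other hand, for $N\ge T\sqrt L$, the scheme \eqref{eq:scheme} with
$s=T^2/N^2$ has relative error at most $CT\sqrt L\,N^{-1}\e^{T\sqrt{L/8}}$.
Thus it integrates its own ODE with the best possible order and exponent.

Several ingredients of the proof have precedents. The instability of a particle
in a rotating anisotropic well goes back to \citet{brouwer}. Using the position
along the trajectory to schedule the Hessian is the idea of \citet{attia}.
Hiding bumps between evaluation points is standard in information-based
complexity \citep[see][]{kacewicz}, and invariant cones are a standard tool of
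hyperbolic dynamics.

\subsection{A Twisting Valley}\label{sec:valley}
It suffices to prove \eqref{eq:lower} for $\eps<1/8$, with $1-7\eps$ in place
of $1-\eps$. Define $\Lambda$ by
\[
(1+\eps)\Lambda t_*=T\sqrt L .
\]
We construct functions $F_\sigma\in\SC_{1/2,\,(1+\eps)^2\Lambda^2}$ and take
$f_0=(t_*/T)^2F_0$ and $f=(t_*/T)^2F_\sigma$ for a suitable $\sigma$. By
scaling, time $T$ for $f$ corresponds to time $t_*$ for $F_\sigma$.

In Sections~\ref{sec:valley} and~\ref{sec:sep} and in Appendix~B, the constants
$c$ and $C$ may depend on $r$ and $\eps$. We choose $\eta\in(0,\eps]$ small,
then $\delta\in(0,\eta]$ small, and then require $\Lambda$ to be large. None of
these choices depends on $N$ or on the given points.

\head{The cross-section.} For $v\in\R^2$ let
\begin{align*}
B_0(v)&=\min_{y\in\R^2}\Big(\max\{2|y_1|,\ 3\|y\|-9\}+\tfrac12\|v-y\|^2\Big),\\
B(v)&=B_0(v)+\eta\Big(\sqrt{1+\|v\|^2}-1\Big).
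\end{align*}
As a Moreau envelope, $B_0$ belongs to $\F_1$. It equals $v_1^2/2$ for
$\|v\|\le1$ and $3\|v\|-27/2$ for $\|v\|\ge12$. To see this, keep only the
first, respectively the second, entry of the maximum. The minimizer is then
$(0,v_2)$, respectively $(1-3/\|v\|)v$, and at that point the retained entry is
the larger one. In particular $B(0)=0$, and with $A=\mathrm{diag}(1,0)$,
\begin{equation}\label{eq:Blin}
\|\nabla B(v)-Av\|\le\eta\|v\|\qquad\text{for }\|v\|\le1 .
\end{equation}

\head{Width and twist.} Put $t_1=\eps t_*$ and $\omega=\sqrt{3/8}$. Fix smooth,
compactly supported functions $\varphi:\R\to\R$ and $\chi:\R\to[0,1]$ such that
\[
\varphi(\zeta(t))\dot\zeta(t)=1\ \text{ on }[t_1,t_*],\qquad
\chi(z)=0\ \text{ for }z\le\zeta((1-\eps)t_*),\qquad\chi(0)=1 .
\]
Define
\[
w(z)=\frac1\Lambda+\eta\chi(z),\qquad m(z)=\delta w(z)^2,\qquad
\theta(z)=\omega\int_0^z\frac{\varphi(y)}{w(y)}\,\dd y .
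\]
Let $Q_\theta$ be the rotation of the plane by the angle $\theta$, and let
$J=Q_{\pi/2}$. We set
\[
P(z,u)=\delta\,m(z)\,B\Big(\frac{Q_{-\theta(z)}u}{m(z)}\Big),\qquad
F_0(z,u)=\frac{z^2+\|u\|^2}2+P(z,u).
\]
The valley has width $m$ and transversal curvature about $w^{-2}$. It is narrow
for most of its length and widens near $z=0$.

\head{Hidden bumps.} Put $z_1=\zeta(t_1)$. Divide $[z_1,z_1+\Lambda^{-2}]$ into
$2N$ cells of length $\ell=1/(2N\Lambda^2)$. Choose $N$ cells whose interiors
contain no first coordinate of a given point, and let $b_1,\dots,b_N$ be their
left endpoints. Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and
integral one. For a unit vector $\nu\in\R^2$, specified below, and
$0\le\sigma\le1/\Lambda$, let
\[
F_\sigma=F_0+\sigma S,\qquad
S(z,u)=-\ell^2\sum_{i=1}^N\psi\Big(\frac{z-b_i}\ell\Big)\sin\frac{\ip\nu u}{\ell}.
\]
Then $\|\nabla S\|\le C\ell$ and $\|\nabla^2S\|\le C$. The function $S$
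vanishes near the given points and, for large $\Lambda$, near the origin. The
following lemma is proved in Appendix~B.

\begin{lemma}\label{lem:convex}
We have $\nabla P=0$ on $\mathcal A$ and $|\partial_zP|\le C\delta^2$
everywhere. For small $\delta$ and large $\Lambda$, every $F_\sigma$ belongs to
$\SC_{1/2,\,(1+\eps)^2\Lambda^2}$.
\end{lemma}

\subsection{Proof of Exponential Separation}\label{sec:sep}
In the rotating frame, the transversal motion is governed by the matrix
\[
M=\begin{pmatrix}-\omega J&I\\-A&-\omega J\end{pmatrix}.
\]
Its characteristic polynomial is
\[
\det\big((xI+\omega J)^2+A\big)=(x^2-\omega^2+1)(x^2-\omega^2)+4\omega^2x^2
=\Big(x^2-\frac18\Big)\Big(x^2+\frac{15}8\Big).
\]
Let $a=1/\sqrt8$, and let $\xi^+\in\R^2\times\R^2$ be an eigenvector for $a$.
Its first block is nonzero, since its second block is $(aI+\omega J)$ times the
first. Let $V$ be the real invariant subspace belonging to the eigenvalues $-a$
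and $\pm\mathrm i\sqrt{15/8}$. These eigenvalues are simple and have
nonpositive real parts, so $V$ has an inner product with $\ip{Mq}q_V\le0$. We
denote its norm by $|\cdot|$ and decompose every $\xi\in\R^4$ as
\[
\xi=p(\xi)\xi^++q(\xi),\qquad p(\xi)\in\R,\quad q(\xi)\in V.
\]

The space $V$ cannot contain $\{0\}\times\R^2$, because that plane and its
image under $M$ span $\R^4$. Hence $p(0,\nu_0)\ne0$ for some unit vector
$\nu_0$. After rescaling $\xi^+$ and the norm on $V$, we may assume that
$p(0,\nu_0)=3$ and $|q(0,\nu_0)|\le1$. We take $\nu=Q_{\theta(z_1)}\nu_0$. On
$[z_1,z_1+\Lambda^{-2}]$ the angle $\theta$ varies by at most $C/\Lambda$, so
on that interval
\begin{equation}\label{eq:direction}
p(0,Q_{-\theta}\nu)-|q(0,Q_{-\theta}\nu)|\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:convex} gives (a) and shows that $f_0,f\in\SC_{\mu,L}$. Let
$(z(t),u(t))$ solve \eqref{eq:ode} for $F_\sigma$. Below, $w$, $m$ and $\theta$
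are evaluated at $z(t)$.

\head{Step 1: motion along the axis.} By uniqueness, $(z,u)=(\zeta,0)$ on
$[0,t_1]$. Afterwards $y=z-\zeta$ satisfies
\[
\Big|\ddot y+\frac rt\dot y+y\Big|=|\partial_zP+\sigma\partial_zS|\le C\delta^2 .
\]
Differentiating $y^2+\dot y^2$ shows that $|y|+|\dot y|\le C\delta^2$ on
$[t_1,t_*]$. For small $\delta$ it follows that, on this interval,
\begin{equation}\label{eq:clock}
c\le\dot z\le C,\qquad
|w\dot\theta-\omega|=\omega|\varphi(z)\dot z-1|\le C\delta^2,\qquad
w+|\dot w|\le C\eta .
\end{equation}
Thus $z$ crosses $[z_1,z_1+\Lambda^{-2}]$ once, during an interval $[t_1,t_2]$
with $t_2-t_1\le C\Lambda^{-2}$. Also $t_2\le2\eps t_*$, and
\begin{equation}\label{eq:width}
w=1/\Lambda\ \text{ for }t\le(1-2\eps)t_*,\qquad w\ge\eta/2\ \text{ at }t=t_* .
\end{equation}

\head{Step 2: the kick.} The bumps exert the transversal force $\kappa(t)\nu$,
where
\[
\kappa=\sigma\ell\sum_{i=1}^N\psi\Big(\frac{z-b_i}\ell\Big)\cos\frac{\ip\nu u}\ell .
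\]
This force vanishes on $[t_2,t_*]$. Let $U$ be the maximum of $\|u\|$ on
$[t_1,t_2]$. We have $\|\nabla_uF_\sigma\|\le C(\Lambda^2\|u\|+\ell)$ and
$u(t_1)=\dot u(t_1)=0$. Integrating
$\frac{\dd}{\dd t}(t^r\dot u)=-t^r\nabla_uF_\sigma$, and then $\dot u$, gives
$U\le C\Lambda^{-4}(\Lambda^2U+\ell)$. For large $\Lambda$ this yields
\begin{equation}\label{eq:small}
U\le C\Lambda^{-4}\ell<\min\{\ell,\ \delta\Lambda^{-2}\}.
\end{equation}
The cosine is therefore at least $1/2$ on $[t_1,t_2]$. Changing variables from
$t$ to $z$, we get
\begin{equation}\label{eq:kick}
\kappa\ge0,\qquad
\int_{t_1}^{t_2}\kappa\,\dd t\ge c\sigma N\ell^2\ge\frac{c\sigma}{N\Lambda^4}.
\end{equation}

\head{Step 3: an invariant cone.} Define
\[
\Gamma(\sigma)=\max_{0\le t\le t_*}\frac{\|u(t)\|}{m(z(t))}.
\]
In this step and the next, assume that $\Gamma(\sigma)\le1$. Put
$\xi=(\xi_1,\xi_2)=(Q_{-\theta}u,\ wQ_{-\theta}\dot u)$. Since
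$\nabla_uP=\delta Q_\theta\nabla B(\xi_1/m)$ and $\delta w^2=m$, the equation
for $u$ becomes
\begin{align*}
w\dot\xi_1&=-w\dot\theta J\xi_1+\xi_2,\\
w\dot\xi_2&=-w\dot\theta J\xi_2-m\nabla B(\xi_1/m)-w^2\xi_1
+\Big(\dot w-\frac{rw}t\Big)\xi_2+w^2\kappa\,Q_{-\theta}\nu .
\end{align*}
By \eqref{eq:Blin} and \eqref{eq:clock}, on $[t_1,t_*]$ we have
\[
\big\|w\dot\xi-M\xi-w^2\kappa\,(0,Q_{-\theta}\nu)\big\|\le C\eta\|\xi\| .
\]
Write $p=p(\xi)$ and $q=q(\xi)$. For some $\rho=C\eta$, almost everywhere,
\begin{equation}\label{eq:pq}
\begin{aligned}
w\dot p&\ge ap-\rho(|p|+|q|)+w^2\kappa\,p(0,Q_{-\theta}\nu),\\
w\tfrac{\dd}{\dd t}|q|&\le\rho(|p|+|q|)+w^2\kappa\,|q(0,Q_{-\theta}\nu)| .
\end{aligned}
\end{equation}
Take $\eta$ so small that $2\rho\le\eps a$, and let $\Theta=p-|q|$. Using
\eqref{eq:direction}, $|p|\le|\Theta|+|q|$ and $4\rho\le a$, we find
\[
w\dot\Theta\ge a\Theta-2\rho|\Theta|+w^2\kappa .
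\]
As $\Theta(t_1)=0$, this implies $\Theta\ge0$, and then
$\dot\Theta\ge w\kappa$. By \eqref{eq:kick},
\begin{equation}\label{eq:cone}
p\ge|q|\ \text{ on }[t_1,t_*],\qquad p(t_2)\ge\frac{c\sigma}{N\Lambda^5}.
\end{equation}

\head{Step 4: amplification.} On $[t_2,t_*]$, \eqref{eq:pq} and \eqref{eq:cone}
give
\[
w\dot p\ge(1-\eps)ap,\qquad w\tfrac{\dd}{\dd t}|q|\le2\rho p .
\]
We draw three conclusions. First, by \eqref{eq:width},
\begin{equation}\label{eq:growth}
p(t_*)\ge p(t_2)\,\e^{(1-\eps)(1-4\eps)a\Lambda t_*}
\ge p(t_2)\,\e^{(1-5\eps)a\Lambda t_*}.
\end{equation}
Second, $p/m$ is nondecreasing on $[t_2,t_*]$, because
$w\dot m/m=2\dot w\le a/2$ for small $\eta$. Third,
$\frac{\dd}{\dd t}|q|\le(4\rho/a)\dot p$, so that
\[
|q(t_*)|\le p(t_2)+\frac{4\rho}a\,p(t_*)
\le\Big(\e^{-(1-5\eps)a\Lambda t_*}+\frac{4\rho}a\Big)p(t_*).
\]
The first block of $\xi^+$ is nonzero. Hence, for small $\eta$ and large
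$\Lambda$,
\begin{equation}\label{eq:up}
\|u(t_*)\|=\|\xi_1(t_*)\|\ge c\,p(t_*).
\end{equation}

\head{Step 5: the choice of $\sigma$.} All the solutions agree up to time
$t_1>0$, after which the ODE is nonsingular. Hence $\Gamma$ is continuous, and
$\Gamma(0)=0$.

If $\Gamma(1/\Lambda)\le1$, take $\sigma=1/\Lambda$. Then
\eqref{eq:cone}--\eqref{eq:up} give
\[
\|u(t_*)\|\ge\frac{c}{N\Lambda^6}\,\e^{(1-5\eps)a\Lambda t_*}
\ge\frac cN\,\e^{(1-6\eps)a\Lambda t_*}
\ge\frac cN\,\e^{(1-7\eps)T\sqrt{L/8}}.
\]
Otherwise, take $\sigma$ with $\Gamma(\sigma)=1$. Then $\|u\|=m$ at some time,
which is later than $t_2$ by \eqref{eq:small}. At that time $p\ge cm$, by
\eqref{eq:cone}. Since $p/m$ is nondecreasing, \eqref{eq:up} and
\eqref{eq:width} give $\|u(t_*)\|\ge c\delta\eta^2$. As $\delta$ and $\eta$
depend only on $r$ and $\eps$, \eqref{eq:lower} holds in both cases.
\end{proof}

\subsection{The Horizon}\label{sec:horizon}

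\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:lower} with $\eps/2$, $T=t$ and $N=k$. As the given
points take $y_0,\dots,y_{k-1}$ from the run of \eqref{eq:scheme} on $f_0$. By
induction, the first $k$ iterates for $f$ and $f_0$ coincide, and by (a) they
lie on $\mathcal A$. Thus $\|x_k-X(t)\|\ge\dist(X(t),\mathcal A)$. It remains
to note that
\[
\frac1N=\frac{\sqrt{sL}}{t\sqrt L}
\ge c(\eps)\sqrt{sL}\,\e^{-(\eps/2)t\sqrt{L/8}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Suppose $\limsup T(s)/T_s\le1$, and fix $\alpha\in(0,1)$. Up to time
$(1-\alpha)T_s$ the relative error is at most $C(sL)^{\alpha/2}$. By
\eqref{eq:speed}, between that time and $T(s)$ each trajectory moves by at most
$2(r-1)R\,(\log\frac1{1-\alpha}+o(1))$. Let $s\to0$ and then $\alpha\to0$.

Conversely, suppose $T(s)\ge(1+\alpha)T_s$ along a sequence $s\to0$, for some
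$\alpha>0$. Choose $\eps$ with $(1-\eps)(1+\alpha)>1$ and let
$k=\lfloor(1+\alpha)T_s/\sqrt s\rfloor$. Theorem~\ref{thm:main} gives
$W(k,s)\ge c(r,\eps)$ for small $s$.
\end{proof}

\section{Beyond the Horizon}\label{sec:beyond}

By time $T_s$ both trajectories have nearly minimized $f$. Combining this with
the bounds above gives estimates that hold for all iterations.

\subsection{The Worst Case}

\begin{theorem}\label{thm:alltime}
The following hold whenever $sL$ is below a positive constant depending only
on $r$.
\begin{enumerate}
\item[(a)] With the outer supremum taken as in the definition of $W$,
\[
\frac{cL}{\log^2(1/(sL))}\le
\sup_{f,x_0}\ \sup_{k\ge0}\frac{|f(x_k)-f(X(k\sqrt s))|}{R^2}
\le\frac{CL}{\log^2(1/(sL))}.
\]
\item[(b)] For every $f\in\SC_{\mu,L}$,
\[
\sup_{k\ge0}\|x_k-X(k\sqrt s)\|\le\frac{C\sqrt{L/\mu}}{\log(1/(sL))}\,R .
\]
If $\sqrt{L/\mu}\ge C\log(1/(sL))$, then the left-hand side is at least $cR$
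for some $f\in\SC_{\mu,L}(\R^3)$ and $x_0\ne x^\star$.
\end{enumerate}
\end{theorem}

By part (b), to guarantee a small fixed relative error at all times on
$\SC_{\mu,L}$, it is necessary and sufficient that $sL$ be exponentially small
in $\sqrt{L/\mu}$.

\begin{proof}
Let $t=k\sqrt s$. For $t\le T_s/2$, Theorem~\ref{thm:main} gives
$\|x_k-X(t)\|\le C(sL)^{1/4}R$. Both points lie in the ball of radius $R$
around $x^\star$, on which $f$ is $LR$-Lipschitz. For $t\ge T_s/2$, both
objective gaps are at most $CR^2/T_s^2$ by \eqref{eq:rates}. Under strong
convexity, both points are then within $CR/(\sqrt\mu\,T_s)$ of $x^\star$. This
proves the upper bounds.

For the lower bounds let $k=\lceil2T_s/\sqrt s\rceil$, so that
$2T_s\le t\le3T_s$. Take the function $f$ used to prove the lower bound in
Theorem~\ref{thm:main} with $\eps=1/2$. It is $\mu'$-strongly convex with
$\mu'=t_*^2/(2t^2)$, and we have $x_k\in\mathcal A$ and
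$\dist(X(t),\mathcal A)\ge c$. The condition in (b) ensures $\mu'\ge\mu$, which
proves (b).

The point $x_k$ is also the $k$th iterate for the quadratic $\mu'\|x\|^2$,
whose ODE solution vanishes at time $t$. The upper bound of
Theorem~\ref{thm:main}, with $2\mu'$ in place of $L$, gives
$\|x_k\|\le C\sqrt s/t$. Therefore
\[
f(X(t))-f(x_k)\ge\frac{\mu'}2\|X(t)\|^2-\frac L2\|x_k\|^2\ge\frac{c-CsL}{t^2},
\]
which proves (a).
\end{proof}

\subsection{A Fixed Objective}

\begin{theorem}\label{thm:fixed}
Let $f\in\F_L(\R^n)$ have a minimizer, and fix $x_0$. Then
\[
\lim_{s\to0}\ \sup_{k\ge0}\|x_k-X(k\sqrt s)\|=0
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $r>3$;
\item[(b)] $f-f^\star\ge\frac\mu2\dist(\cdot,\arg\min f)^2$ near $\arg\min f$,
for some $\mu>0$;
\item[(c)] $f(X(t))-f^\star=o(1/t^2)$;
\item[(d)] $\arg\min f$ is a point or an affine subspace.
\end{enumerate}
\end{theorem}

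Case (d) includes every real analytic convex function with a minimizer, since
an analytic function that is constant on a segment is constant on the line
through it. In all four cases, the minimizer selected by the scheme tends to
the one selected by the ODE as $s\to0$. The implication from (a) to (c) is due
to \citet{may}.

\begin{proof}
Let $E=f(X)-f^\star+\|\dot X\|^2/2$. The ODE gives
$\frac{\dd}{\dd t}(t^{2r}E)=2rt^{2r-1}(f(X)-f^\star)$, that is,
\begin{equation}\label{eq:E}
t^2E(t)=2r\int_0^t(y/t)^{2r-2}\,y\,(f(X(y))-f^\star)\,\dd y .
\end{equation}
In case (c) this shows that $t^2E\to0$. By dominated convergence, the same
conclusion holds if $\int_0^\infty t(f(X)-f^\star)\,\dd t<\infty$. In case (a)
this integral is finite by Theorem~5 of \citet{sbc}. In case (b) we may assume
$r=3$. Then
\[
\dot\E=-t\big(\ip{\nabla f(X)}{X-x^\star}-f(X)+f^\star\big)
\le-\frac t{2L}\|\nabla f(X)\|^2
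\]
by \citet[Theorem~2.1.5]{nesterovbook}. The trajectory is bounded and
$f(X)\to f^\star$, so the growth condition applies at $X(t)$ for large $t$.
Together with convexity it gives
$\|\nabla f(X)\|^2\ge\frac\mu2(f(X)-f^\star)$, and the integral is again
finite.

Thus $t^2E\to0$ in cases (a)--(c). Let $x^\star$ be a cluster point of $X$; it
is a minimizer. Given $\alpha>0$, choose $t_0>0$ with
$\|X(t_0)-x^\star\|<\alpha$ and $\E(t_0)<\alpha^2$. Let
$k_0=\lfloor t_0/\sqrt s\rfloor$. By \eqref{eq:phase}, we have
$(x_{k_0},v_{k_0})\to\Xi(t_0)$ as $s\to0$, and hence $\E_{k_0}\to\E(t_0)$. For
small $s$, confinement keeps both $x_k$ and $X(k\sqrt s)$ within $\alpha$ of
$x^\star$ for all $k>k_0$. Theorem~\ref{thm:upper} handles $k\le k_0$. Since
$\alpha$ is arbitrary, the claim follows.

In case (d), let $V_0$ be the linear space parallel to $\arg\min f$. The
convexity inequality between any point and the points of $\arg\min f$ shows
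that every gradient is orthogonal to $V_0$. Both trajectories therefore stay in
a fixed bounded subset of $x_0+V_0^\perp$, and $f$ has exactly one minimizer in
that affine space. By \eqref{eq:rates} and compactness, both are within
$\alpha$ of this minimizer after a time that does not depend on $s$. We
conclude as before.
\end{proof}

\subsection{Strongly Convex $f$ with Lipschitz Hessian}
With more regularity, the order $\sqrt s$ persists for all time.

\begin{theorem}\label{thm:hessian}
If $f\in\SC_{\mu,L}$ has a Lipschitz Hessian, there is $K=K(f,x_0,r)$ such that
\[
\sup_{k\ge0}\|x_k-X(k\sqrt s)\|\le K\sqrt s\qquad\text{for all }0<s\le1/L.
\]
\end{theorem}

\begin{proof}
Assume $L=1$, $x^\star=0$ and $f^\star=0$, and use the notation of
Section~\ref{sec:proofupper}. Constants may now depend on $f$ and $x_0$. For
large $t$, the function
$H=f(X)+\frac12\|\dot X\|^2+\frac r{2t}\ip X{\dot X}$ is comparable to
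$\|\Xi\|^2$. Its derivative is
\[
\dot H=-\frac r{2t}\big(\|\dot X\|^2+\ip{\nabla f(X)}X\big)
-\frac{r(r+1)}{2t^2}\ip X{\dot X}.
\]
We have $X\to0$ and $\ip{\nabla f(x)}x=2f(x)+O(\|x\|^3)$. As $r\ge3$, it
follows that $\dot H\le-5H/(2t)$ for large $t$. Hence
$\|\Xi(t)\|\le C(1+t)^{-5/4}$. Put $\pi_k=(1+\tau_k)^{-5/4}$, so that
$h\sum_k\pi_k\le4$. The ODE, the bound $\|\dot X\|\le2g_0t$ and
\eqref{eq:third} give $D_k\le C\pi_k$.

Let $f_2(x)=\frac12\ip x{\nabla^2f(0)x}$ and
$\|(e,d)\|_*^2=f_2(e)+\frac12\|d\|^2$. For the objective $f_2$, the map
$\Phi_k$ is nonexpansive in this norm. Indeed, in the notation of the proof of
Lemma~\ref{lem:stab}, smoothness and convexity give
\[
f_2(e^+)\le f_2(\bar e)-\tfrac{h^2}2\|g\|^2
\le f_2(e)+h\ip gb-\tfrac{h^2}2\|g\|^2
=f_2(e)+\tfrac12\|b\|^2-\tfrac12\|d^+\|^2 .
\]
For $f$ itself,
$\|\nabla f(y+\bar e)-\nabla f(y)-\nabla f_2(\bar e)\|
\le C(\|y\|+\|\bar e\|)\|\bar e\|$. Therefore
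$\Delta_k=\|(x_k,v_k)-\Xi(\tau_k)\|_*$ satisfies
\[
\Delta_{k+1}\le\big(1+Ch(\pi_k+\Delta_k)\big)\Delta_k+Ch^2\pi_k,
\qquad\Delta_1\le Ch .
\]
Iterating, we find a constant $K_1$ such that $\Delta_k\le K_1h$ whenever
$h\sum_{j<k}\Delta_j\le1$. By induction, $\Delta_k\le K_1h$ for all
$k\le1/(K_1h^2)$. The shift from $\tau_k$ to $kh$ costs at most $Ch$. For
larger $k$, \eqref{eq:rates} and strong convexity give
$\|x_k\|+\|X(kh)\|\le C/(kh)\le CK_1h$.
\end{proof}

\section{Discussion}

The ODE of Su, Boyd and Cand\`es predicts the iterates of Nesterov's scheme,
uniformly over smooth convex objectives, for about
$\sqrt{2/(sL)}\,\log(1/(sL))$ iterations. After that the two trajectories can
separate, although both keep their inverse quadratic rates. So beyond this
horizon, worst-case guarantees cannot be transferred from the ODE to the scheme
through closeness of trajectories alone.

Several questions are not settled here. Theorem~\ref{thm:fixed} covers every
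objective with a minimizer when $r>3$, but for $r=3$ we have not decided
whether its hypotheses can be dropped. The bounds of Theorem~\ref{thm:main}
leave a subexponential factor in $t$ undetermined. Finally, our construction
uses three dimensions, and the exponent may be smaller in dimensions one and
two.

\appendix
\section*{Appendix A. Proof of Lemma~\ref{lem:cons}}

Let $G=\nabla f(X)$. This function is locally Lipschitz, with
$\|\dot G\|\le\|\dot X\|$ almost everywhere. Integrating
$\frac{\dd}{\dd t}(t^r\dot X)=-t^rG$ gives
$\dot X(t)=-t\int_0^1y^rG(yt)\,\dd y$, and hence
\begin{equation}\label{eq:acc}
\ddot X(t)=-G(t)+r\int_0^1y^rG(yt)\,\dd y .
\end{equation}
Thus $\ddot X$ is locally Lipschitz, and differentiation gives
\eqref{eq:third}.

The quantity $f(X)+\|\dot X\|^2/2$ is nonincreasing, so convexity gives
$\|\dot X\|^2\le2g_0\|X-x_0\|$. If $\bar v$ is the maximum of $\|\dot X\|$ on
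$[0,t]$, then $\bar v^2\le2g_0t\bar v$. Hence $\|\dot X(t)\|\le2g_0t$ and
$\|G(t)\|\le g_0(1+t^2)$. The bound on $D_k$ now follows from \eqref{eq:acc},
\eqref{eq:third} and $h\le1$.

Let $(x^+,v^+)=\Phi_k(\Xi(\tau_k))$. Since $\beta_k=1-rh/\tau_k$, the ODE gives
\[
v^+=\dot X+h\ddot X-h\big(\nabla f(X+h\beta_k\dot X)-\nabla f(X)\big),
\]
with everything evaluated at $\tau_k$. The last term has norm at most $h^2D_k$.
By Taylor's formula, $\|v^+-\dot X(\tau_{k+1})\|\le\frac32h^2D_k$. Finally,
\[
x^+-X(\tau_{k+1})=h\big(v^+-\dot X(\tau_{k+1})\big)
+\int_{\tau_k}^{\tau_{k+1}}\big(\dot X(\tau_{k+1})-\dot X(t)\big)\,\dd t
\]
has norm at most $2h^2D_k$. \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:convex}}

Put $v=Q_{-\theta(z)}u/m(z)$. The map $(z,u)\mapsto(z,v)$ is a smooth
diffeomorphism and $\nabla B$ is Lipschitz. Hence $\nabla P$ is locally
Lipschitz, and the chain rule for its derivative holds almost everywhere. It
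suffices to bound the Hessian almost everywhere.

Define
\[
B_1(v)=B(v)-\ip{\nabla B(v)}v,\qquad B_2(v)=\ip{\nabla B(v)}{Jv}.
\]
Both functions are locally Lipschitz and vanish at $v=0$. For $\|v\|\ge12$ we
have $B_2=0$ and $B_1=-27/2-\eta+\eta(1+\|v\|^2)^{-1/2}$. Consequently
\[
|B_i(v)|+(1+\|v\|)\|\nabla B_i(v)\|\le C,\qquad i=1,2 .
\]
From $\partial_zv=-\theta'Jv-(m'/m)v$ we obtain
\begin{equation}\label{eq:Pz}
\partial_zP=\delta^2w\big(2w'B_1(v)-\omega\varphi B_2(v)\big),\qquad
\nabla_uP=\delta Q_\theta\nabla B(v).
\end{equation}
This proves the first two claims of the lemma.

The functions $w,w',w'',\varphi,\varphi'$ are bounded by $C$. Moreover,
$\|\partial_zv\|\le C\|v\|/w$, and the derivative of $v$ with respect to $u$
has norm $1/(\delta w^2)$. Differentiating \eqref{eq:Pz} therefore gives
\begin{equation}\label{eq:blocks}
|\partial_z^2P|\le C\delta^2,\qquad
\|\nabla_u\partial_zP\|\le\frac{C\delta}w,\qquad
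\nabla_u^2P=\frac1{w^2}\,Q_\theta\nabla^2B(v)Q_{-\theta}.
\end{equation}
Since $\nabla^2B\preceq(1+\eta)I$ and $w\ge1/\Lambda$, we get
\[
\nabla^2F_\sigma\preceq\big((1+\eta)\Lambda^2+C\Lambda\big)I
\preceq(1+\eps)^2\Lambda^2I
\]
for large $\Lambda$.

For the lower bound we consider two regions. Where $\|v\|\le12$, the second
summand of $B$ gives $\nabla^2B\succeq c\eta I$. By \eqref{eq:blocks}, the
value of the quadratic form $\nabla^2P$ at $(\alpha,y)\in\R\times\R^2$ is then
at least
\[
-C\delta^2\alpha^2-\frac{C\delta}w|\alpha|\|y\|+\frac{c\eta}{w^2}\|y\|^2
\ge-\frac{C\delta^2}\eta\,\alpha^2 .
\]
Where $\|v\|>12$, the function $B$ is radial. There
$P=\delta\hat B(m(z),u)$, where $\hat B(m,u)=mB(u/m)$ is the perspective of
$B$ and is jointly convex. Thus $\nabla^2P$ is the sum of a positive
semidefinite matrix and a matrix whose only nonzero entry, in position $(z,z)$,
is
\[
\delta m''\,\partial_m\hat B=\delta^2(w^2)''B_1(v)\ge-C\delta^2 .
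\]
In both regions,
$\nabla^2F_\sigma\succeq(1-C\delta^2/\eta-C/\Lambda)I\succeq\frac12I$ for small
$\delta$ and large $\Lambda$. \qed

\end{document}
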